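# Sign conditions under which adjustability can lower the cost of a robust linear program with box uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Adjustable variables lower the optimal cost of some robust linear programs but not of others. We determine which sign patterns of the coefficients permit a saving. Variables are continuous and nonnegative, the uncertainty set is a box, recourse may be uncertain, and each adjustable variable observes an arbitrary subset of the perturbations. A pattern restricts the signs of the recourse coefficients and perturbation terms, always permits zeros, and leaves the other data free. We prove that some instance of a pattern has an adjustability gap if and only if two constraints that one perturbation can pull in opposite directions are joined by a sign-alternating chain of distinct variables, all of which observe that perturbation. Affine rules then produce a gap in some instance. The condition can be checked in polynomial time by matching. In an individual instance, a gap requires such a chain in every dual certificate of the robust counterpart. For formulations over unordered index sets, each occurring at most $\kappa$ times in any subscript, the condition on the pattern is decided by $\max\{3\kappa,4\}$ elements per set.

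**Keywords** Robust counterpart · Adjustable robust counterpart · Sign pattern · Matching · Box uncertainty sets

## 1 Introduction

A robust solution of a linear program satisfies the constraints for all data in a prescribed set (Soyster, 1973; Ben-Tal and Nemirovski, 1998). The robust counterpart (RC) fixes every decision in advance. Ben-Tal et al (2004) introduced the adjustable robust counterpart (ARC), in which some decisions are functions of observed data, and the affinely adjustable robust counterpart (AARC), in which these functions are affine. Under minimization, the optimal values satisfy $Z_{ARC}\le Z_{AARC}\le Z_{RC}$. There is an *adjustability gap* if $Z_{ARC}<Z_{RC}$.

The adjustable models are expensive, so a modeler would like to know beforehand whether they can save anything. Haddad-Sisakht and Ryan (2018) proposed a sufficient condition for box uncertainty. It requires two binding constraints with different worst cases for the same perturbation, an adjustable variable that appears in them with opposite signs, and an inequality in the dual solution of the RC. They suggested checking it in a small representative instance. In the other direction, the standard structural guarantee that no gap exists is that different constraints share no uncertain parameter.

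This paper asks exactly which arrangements of signs allow a gap. The answer replaces the single variable of Haddad-Sisakht and Ryan by a chain of distinct variables. For continuous variables and box uncertainty, we prove three results.

- If an instance has a gap, every dual certificate of its RC contains such a chain (Proposition 1). Decision rules may be arbitrary functions, recourse may be uncertain, and the information available to different variables need not be nested.
- A sign pattern, with zeros permitted, has an instance with a gap exactly when it contains such a chain. This is decided by one augmenting path search per perturbation (Proposition 2).
- For formulations over unordered index sets, the presence of a chain is decided at a fixed small size (Proposition 3).

The main difficulty is to show that without a chain even nonlinear rules are useless. The perturbations cannot simply be removed one at a time, and the statement is false for binary variables. Our proof combines the Gallai–Edmonds decomposition with a coupling of random walks.

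Section 2 gives the formulations. Section 3 contains the propositions and illustrative instances, Section 4 treats applications, and Section 5 concludes.

## 2 Preliminaries

Let $x\in\mathbb R^n$, $n\ge1$, be the non-adjustable variables and $y\in\mathbb R^p$ the adjustable ones. The perturbation $\xi=(\xi^1,\dots,\xi^L)$ ranges over $\chi=[-1,1]^L$, and the data of constraint $i$ are

$$[a_i(\xi),d_i(\xi),b_i(\xi)]=[a_i^0,d_i^0,b_i^0]+\sum_{l=1}^L\xi^l\,[a_i^l,d_i^l,b_i^l].$$

Constraint $i$ *involves* $\xi^q$ if $[a_i^q,d_i^q,b_i^q]\ne0$. Recourse is *fixed* if $d_i^l=0$ for all $i$ and all $l\ge1$. Consider

$$\inf\left\{c^Tx:\ a_i(\xi)x+d_i(\xi)y(\xi)\le b_i(\xi),\ \ x\ge0,\ y(\xi)\ge0,\quad\forall\xi\in\chi,\ i=1,\dots,m\right\}.\tag{1}$$

Uncertain costs and costs of adjustable variables are moved into a constraint by means of an auxiliary non-adjustable variable, split into positive and negative parts if necessary.

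Each $y_r$ has an *information set* $I_r\subseteq\{1,\dots,L\}$ and may depend only on $(\xi^l)_{l\in I_r}$. We say that $y_r$ *observes* $\xi^q$ if $q\in I_r$, and write $R_q=\{r:q\in I_r\}$. The values $Z_{RC}$, $Z_{AARC}$ and $Z_{ARC}$ are obtained by taking the $y_r$ in (1) to be constant, affine and arbitrary functions, respectively. An infeasible problem has value $+\infty$.

The RC is the finite linear program obtained by imposing each constraint at each vertex $v$ of $\chi$. For the purposes of duality, we count the bounds $-x\le0$ and $-y\le0$ among the constraints. Given multipliers $\lambda_{iv}\ge0$, put $\lambda_i=\sum_v\lambda_{iv}$ and $\hat\xi_i=\sum_v\lambda_{iv}v/\lambda_i$, with $\hat\xi_i\in\chi$ arbitrary if $\lambda_i=0$. If $Z_{RC}>-\infty$, linear programming duality or Farkas' lemma thus yields $\lambda\ge0$ and $\hat\xi_i\in\chi$ such that

$$\theta c^T+\sum_i\lambda_ia_i(\hat\xi_i)=0,\qquad\sum_i\lambda_id_i(\hat\xi_i)=0,\qquad-\sum_i\lambda_ib_i(\hat\xi_i)=\beta.\tag{2}$$

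Here $\theta=1$ and $\beta=Z_{RC}$ if $Z_{RC}$ is finite, while $\theta=0$ and $\beta>0$ if the RC is infeasible. We call any such $(\lambda,\hat\xi)$ a *dual certificate* (see Beck and Ben-Tal, 2009). In the finite case, a constraint with $\lambda_i>0$ is binding at every optimal RC solution, and $\hat\xi_i$ is a worst case for it.

## 3 Conditions for $Z_{ARC}<Z_{RC}$

The RC protects each constraint against its own worst case. We show that this can be wasteful only if slack can be passed between two constraints that disagree about the worst value of a perturbation. A variable with opposite signs in two constraints passes slack between them, and several variables can do so in succession.

Earlier conditions are compared in Table 1. Ben-Tal et al (2004) proved $Z_{ARC}=Z_{RC}$ under constraint-wise uncertainty and a compactness assumption. Marandi and den Hertog (2018) treated nonlinear problems and problems in which only some parameters are constraint-wise. Bertsimas et al (2020) revisited these cases by Fourier–Motzkin elimination. Bertsimas and Goyal (2010) obtained equality for a hypercube of right-hand sides and costs. Wei and Zhang (2024) characterized zero adjustability for given numerical data, with fixed recourse and a fully observed polyhedral uncertainty set, and verified their condition by mixed-integer optimization. Leclère (2026) settled a different comparison, characterizing the two-stage recourse structures for which affine rules match arbitrary rules for every right-hand side.

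**Table 1** Conditions for comparing the RC and the ARC

| Paper | Setting | Condition |
|---|---|---|
| Ben-Tal et al (2004); Marandi and den Hertog (2018) | Constraint-wise uncertainty | Sufficient for no gap |
| Bertsimas and Goyal (2010) | Hypercube of right-hand sides and costs | Sufficient for no gap |
| Haddad-Sisakht and Ryan (2018) | Box, fixed recourse, one variable freed | Sufficient for a gap, for given data |
| Wei and Zhang (2024) | Polyhedron, fixed recourse, full observation | Exact for given data, mixed-integer test |
| This paper | Box, uncertain recourse, any information sets | Exact for sign patterns, polynomial test |

The closest analogue of our chains is in logic, where resolution paths identify spurious dependencies in quantified Boolean formulas (Van Gelder, 2011; Wimmer et al, 2016; Beyersdorff et al, 2024). A resolution path may return to a variable, whereas a chain may not. This restriction is what makes our condition exact, and Example 3 shows that it is not valid for binary variables.

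**Definition 1** A **diagram** consists of finite sets of constraints, variables and *tags*. Each variable $r$ has two *sides* $S_r^+$ and $S_r^-$, which are arbitrary sets of constraints. Some constraints $i$ carry a tag $\tau(i)$. A **chain** is a sequence

$$i_0,\ r_1,\ i_1,\ \dots,\ r_t,\ i_t\qquad(t\ge1)$$

of distinct constraints and distinct variables for which there are signs $\sigma_s$ with $i_{s-1}\in S_{r_s}^{-\sigma_s}$ and $i_s\in S_{r_s}^{\sigma_s}$, $s=1,\dots,t$. It is **conflicting** if $i_0$ and $i_t$ carry different tags.

**Definition 2** A **barrier** gives each constraint $i$ and each symbol $r^+,r^-$ a label $\phi(\cdot)$, which is a tag, a variable, or one of two extra symbols $\circ$ and $*$. The labels must satisfy the following.

- (B1) For every constraint, $\phi(i)\ne*$. If $i$ is tagged, then $\phi(i)=\tau(i)$.
- (B2) If $i\in S_r^\sigma$, then $\phi(r^\sigma)\in\{*,\phi(i)\}$.
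- (B3) For every variable, either $\phi(r^+)=\phi(r^-)\ne*$ or $\{\phi(r^+),\phi(r^-)\}=\{*,r\}$. In the second case, $r$ is a **gate**.

We associate a graph $G$ with a diagram. Its vertices are the tags and the symbols $r^+,r^-$. Let $K_i$ consist of all $r^\sigma$ with $i\in S_r^\sigma$, together with $\tau(i)$ if $i$ is tagged. The edges of $G$ are the pairs contained in some $K_i$ and the edges of the matching $M=\{r^+r^-:r\text{ a variable}\}$. The vertices missed by $M$ are exactly the tags.

**Theorem 1** (Berge; Gallai–Edmonds; see Lovász and Plummer (1986), Theorems 1.2.1 and 3.2.1) *Let $M$ be a matching in a finite graph $G$.*

- *$M$ is maximum if and only if there is no augmenting path, that is, no path between two unmatched vertices whose edges lie alternately outside and inside $M$.*
- *Let $U$ be the set of vertices missed by some maximum matching, and let $X$ be the set of vertices outside $U$ with a neighbor in $U$. If $M$ is maximum, it matches each vertex of $X$ to a vertex outside $X$, and each component of $G-X$ has at most one vertex that is not matched within that component.*

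The first lemma translates this theorem to diagrams. Similar barriers are known for paths in skew-symmetric graphs (Goldberg and Karzanov, 1996).

**Lemma 1** *For a diagram, the following are equivalent: (a) there is no conflicting chain; (b) $M$ is a maximum matching of $G$; (c) there is a barrier. Moreover, the barrier can be chosen canonically, so that isomorphisms of diagrams preserve it.*

*Proof* (a)⇒(b). An augmenting path has the form
$$\alpha,\ r_1^{-\sigma_1},\ r_1^{\sigma_1},\ \dots,\ r_t^{-\sigma_t},\ r_t^{\sigma_t},\ \alpha',$$
with distinct variables and distinct tags $\alpha,\alpha'$. Here $t\ge1$ because no $K_i$ contains two tags. For each edge of the path outside $M$, choose a constraint $i$ such that $K_i$ contains it. This gives a conflicting chain, except that constraints may repeat. Deleting the part between repeated occurrences removes the repetitions and keeps the two ends.

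(b)⇒(c). Give the vertices of $X$ the label $*$. No tag belongs to $X$. By Theorem 1, each component of $G-X$ contains at most one vertex that is either a tag or a symbol $r^\sigma$ with $r^{-\sigma}\in X$. Label all vertices of the component by that tag or by $r$, respectively, and by $\circ$ if there is no such vertex.

The clique $K_i\setminus X$ lies in a single component. Give $i$ the label of that component, or $\circ$ if the clique is empty. Then (B1) and (B2) hold. The vertices $r^+$ and $r^-$ are not both in $X$, and if neither is, they lie in the same component. This gives (B3). The construction involves no choices, so it is canonical.

(c)⇒(a). Consider the labels of the constraints along a conflicting chain. If $\phi(i_{s-1})\ne\phi(i_s)$, then by (B2) and (B3) one of these two labels is $r_s$. Suppose the label changes $h$ times. Then at most $h+1$ labels occur. But $h$ distinct variables and two distinct tags occur, a contradiction. □

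Each perturbation will have its own diagram and its own barrier. The next lemma combines these unrelated barriers into joint distributions of all the perturbations. It uses the representation of random walks by stacks, due to Diaconis and Fulton (1991) and used by Wilson (1996).

**Lemma 2** *Let $N$ be a finite set of constraints, and let the numbers $w_{ir}$ satisfy $\sum_{i\in N}w_{ir}=0$ for $r=1,\dots,p$. For each $q$, consider a diagram with constraints $N$, variables $R_q$, sides $S_r^\sigma=\{i:\sigma w_{ir}>0\}$, and tags $\tau_q(i)\in[-1,1]$ on some of the constraints. If none of these diagrams has a conflicting chain, then there are finitely supported probability measures $\mu_i$ on $\chi$, $i\in N$, such that:*

1. *if $i$ is tagged in diagram $q$, then $\xi^q=\tau_q(i)$ with $\mu_i$-probability one;*
2. *$\sum_{i\in N}w_{ir}\,\mathbb E_{\mu_i}[g]=0$ for every $r$ and every function $g$ of $(\xi^l)_{l\in I_r}$.*

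*Proof* Discard any variable with $w_{ir}=0$ for all $i$. For each remaining $r$, the two sides have the same total weight $W_r=\sum_{i\in S_r^\sigma}|w_{ir}|>0$. Let $\nu_r^\sigma$ be the distribution on $S_r^\sigma$ with probabilities $|w_{ir}|/W_r$. Attach to $r^\sigma$ an infinite stack of independent samples from $\nu_r^\sigma$, with different stacks independent. Denote the collection of stacks by $\omega$.

Take a barrier $\phi_q$ for each diagram. The *$q$-walk* starts at a constraint $i$ and repeats the following step. If the label of the current constraint is a gate $r$ of $\phi_q$, take the sign $\sigma$ with $\phi_q(r^\sigma)=*$, remove the top entry of the stack of $r^\sigma$, and move to that entry. Otherwise, stop.

Let $\Xi^q(i,\omega)$ be the final label if the walk stops and that label is a tag. In all other cases, including an infinite walk, let $\Xi^q(i,\omega)=0$. The $L$ walks run on separate copies of the *same* stacks $\omega$. Define $\mu_i$ as the distribution of
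$$\Xi(i,\omega)=\left(\Xi^1(i,\omega),\dots,\Xi^L(i,\omega)\right).$$
It has finite support, and statement 1 follows from (B1).

To prove statement 2, fix $r$. Draw $j_+\sim\nu_r^+$, $j_-\sim\nu_r^-$ and $\omega$ independently. Let $\omega_\sigma$ be $\omega$ with $j_\sigma$ placed on top of the stack of $r^\sigma$. Then $\omega_{-\sigma}$ has the distribution of $\omega$ and is independent of $j_\sigma$. Hence

$$\eta_\sigma=\Xi(j_\sigma,\omega_{-\sigma})\quad\text{has distribution}\quad\sum_{i\in S_r^\sigma}\nu_r^\sigma(i)\,\mu_i.\tag{3}$$

We claim that $\eta_+^q=\eta_-^q$ for every $q\in I_r$. Note that $r$ is a variable of diagram $q$ for every such $q$.

Suppose $r$ is not a gate of $\phi_q$. Then the $q$-walk never reads either stack of $r$. Also, $\phi_q(j_+)=\phi_q(j_-)$ by (B2) and (B3). The outcome of a walk depends on its starting point only through the label, so the claim holds.

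Suppose $r$ is a gate, with $\phi_q(r^\sigma)=*$ and $\phi_q(r^{-\sigma})=r$. By (B2), $\phi_q(j_{-\sigma})=r$. The walk from $j_{-\sigma}$ with stacks $\omega_\sigma$ therefore moves first to $j_\sigma$, leaving the stacks $\omega$. Since a $q$-walk never reads the stack of $r^{-\sigma}$,
$$\eta^q_{-\sigma}=\Xi^q(j_{-\sigma},\omega_\sigma)=\Xi^q(j_\sigma,\omega)=\Xi^q(j_\sigma,\omega_{-\sigma})=\eta^q_\sigma.$$
This proves the claim.

Thus $g(\eta_+)=g(\eta_-)$. By (3), the sum in statement 2 equals $W_r\left(\mathbb E[g(\eta_+)]-\mathbb E[g(\eta_-)]\right)=0$. □

**Proposition 1** *Suppose $Z_{ARC}<Z_{RC}$ in (1). Let $(\lambda,\hat\xi)$ be any dual certificate, and put $\hat d_{ir}=d_{ir}(\hat\xi_i)$. Then there are a perturbation $\xi^q$, distinct constraints $j=i_0,\dots,i_t=k$ and distinct variables $y_{r_1},\dots,y_{r_t}$, with $t\ge1$, such that:*

1. *$\lambda_{i_s}>0$ for $s=0,\dots,t$;*
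2. *constraints $j$ and $k$ involve $\xi^q$, and $\hat\xi_j^q\ne\hat\xi_k^q$;*
3. *$y_{r_s}$ observes $\xi^q$ and $\hat d_{i_{s-1}r_s}\,\hat d_{i_sr_s}<0$ for $s=1,\dots,t$.*

*Proof* Let $N=\{i:\lambda_i>0\}$ and $w_{ir}=\lambda_i\hat d_{ir}$. The columns of $w$ sum to zero by (2). In diagram $q$, give each $i\in N$ that involves $\xi^q$ the tag $\hat\xi_i^q$. Conditions 1–3 describe a conflicting chain in this diagram. Suppose that no diagram has one, and take the measures of Lemma 2.

Let $(x,y(\cdot))$ be feasible for the ARC. By statement 1 of the lemma, the data of constraint $i$ equal their values at $\hat\xi_i$ with $\mu_i$-probability one. Averaging the constraint gives
$$a_i(\hat\xi_i)x+\sum_r\hat d_{ir}\,\mathbb E_{\mu_i}[y_r]\le b_i(\hat\xi_i),\qquad i\in N.$$
Multiply by $\lambda_i$ and add. The terms in $y_r$ cancel by statement 2, and (2) leaves $\theta c^Tx\ge\beta$. If $\theta=1$, this gives $Z_{ARC}\ge Z_{RC}$. If $\theta=0$, it shows that the ARC is infeasible. Either conclusion contradicts the hypothesis. □

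The case $t=1$ is the sign configuration studied by Haddad-Sisakht and Ryan (2018). We now remove the dependence on numerical data.

**Definition 3** A **sign pattern** specifies the dimensions and information sets of (1), together with sets $S_r^+,S_r^-,T_q^+,T_q^-\subseteq\{1,\dots,m\}$. Data for (1) form an **instance** of the pattern if, for both signs $\sigma$:

- $\sigma d_{ir}(\xi)>0$ for some $\xi\in\chi$ only if $i\in S_r^\sigma$;
- $\sigma[a_i^q,d_i^q,-b_i^q]$ has a positive entry only if $i\in T_q^\sigma$.

The data $c$, $a_i^0$ and $b_i^0$ are unrestricted.

Thus an increase in $\xi^q$ can tighten only the constraints in $T_q^+$ and loosen only those in $T_q^-$. Let $\Delta_q$ be the diagram with constraints $1,\dots,m$, variables $R_q$ and sides $S_r^\pm$. Constraints in $T_q^+\setminus T_q^-$ carry the tag $+$, and those in $T_q^-\setminus T_q^+$ carry the tag $-$. Each constraint in $T_q^+\cap T_q^-$ carries its own name as a tag. A chain in $\Delta_q$ is conflicting exactly when one end lies in $T_q^+$ and the other in $T_q^-$.

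**Proposition 2** *For a sign pattern, the following are equivalent.*

1. *Some instance has $Z_{ARC}<Z_{RC}$.*
2. *Some $\Delta_q$ has a conflicting chain.*
3. *Some instance, with only the right-hand side uncertain, has $Z_{RC}=2$ and $Z_{AARC}=Z_{ARC}=0$.*

*These conditions can be decided in polynomial time.*

*Proof* 1⇒2. Because $x,y\ge0$, a constraint with tag $+$ in $\Delta_q$ is most restrictive at $\xi^q=1$, and one with tag $-$ is most restrictive at $\xi^q=-1$. The RC is unchanged if each constraint is imposed only at the vertices having these coordinates. Deriving (2) from this smaller linear program gives a certificate in which $\hat\xi_i^q=\pm1$ whenever $\lambda_i>0$ and $i$ has tag $\pm$ in $\Delta_q$.

Apply Proposition 1 to this certificate. The resulting chain contains no nonnegativity bound, since a bound involves no perturbation and contains only one variable. It is therefore a chain of $\Delta_q$. Its ends involve $\xi^q$, so they are tagged. They cannot both have tag $+$ or both have tag $-$, because $\hat\xi_j^q\ne\hat\xi_k^q$. Hence the chain is conflicting.

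2⇒3. Reversing the chain if necessary, assume $i_0\in T_q^+$ and $i_t\in T_q^-$. Write $z_s=\sigma_s(y_{r_s}-1)$. Minimize $x_1$, let the constraints $i_0,\dots,i_t$ be
$$\xi^q-z_1\le x_1,\qquad z_s-z_{s+1}\le0\quad(s=1,\dots,t-1),\qquad z_t\le\xi^q,\tag{4}$$
and let all other constraints be $0\le0$. This is an instance of the pattern. A constant solution has $z_1\le z_t\le-1$, so $x_1\ge2$. The value 2 is attained by $y_{r_s}=1-\sigma_s\ge0$. The affine rules $y_{r_s}=1+\sigma_s\xi^q\ge0$ are feasible with $x_1=0$, which is optimal.

3⇒1 is immediate. By Lemma 1, condition 2 is decided by one search for an augmenting path for each $q$. This takes polynomial time (Edmonds, 1965). □

Constraint-wise box uncertainty is the case in which each $\Delta_q$ has at most one tagged constraint. Proposition 2 gives the weakest condition on a sign pattern that guarantees $Z_{ARC}=Z_{RC}$. It also reduces the AARC when only some perturbations have conflicting chains.

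**Corollary 1** *For an instance with fixed recourse, if $\Delta_q$ has no conflicting chain, then removing $q$ from all information sets leaves $Z_{AARC}$ unchanged.*

*Proof* Let $x$ and $y=\pi^0+\sum_l\xi^l\pi^l$ be feasible. Fix $x$ and the slopes $\pi^l$, $l\ne q$. Write
$$y=y'(\xi^q)+\sum_{l\ne0,q}\left(|\pi^l|+\xi^l\pi^l\right),$$
with absolute values taken componentwise. After taking the worst case of the other perturbations in each constraint, feasibility reads
$$y'(\xi^q)\ge0,\qquad d_i^0\,y'(\xi^q)\le b_i'+\xi^q(b_i^q-a_i^qx),\qquad\forall\xi^q\in[-1,1],\ i=1,\dots,m,$$
for suitable constants $b_i'$. Since $x\ge0$, this is an instance of a one-perturbation pattern with diagram $\Delta_q$. By Proposition 2 with zero objective, it has a constant solution $y'$. □

*Remark 1* The zeros in (4) are inessential if the adjustable variables are bounded. Impose $y\le2$ and put $\delta=(2p+L)\varepsilon$. In the $m$ original constraints, replace the zero entries of $d_i^0$ and $b_i^l$, $l\ge1$, by any numbers of absolute value at most $\varepsilon$, and add $\delta$ to $b_i^0$. Both solutions in the proof remain feasible, and $Z_{RC}\ge2-2(t+1)\delta$.

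*Remark 2* If the recourse coefficients are prescribed numerically, the corresponding question is NP-hard. Given a directed graph, take a constraint $y_u-y_v\le b_{uv}(\xi)-a_{uv}(\xi)x$ for each arc. Let there be one perturbation, observed by all variables, with $T_1^+=\{j\}$ and $T_1^-=\{k\}$ for two arcs $j$ and $k$. A system of this form has a nonnegative solution exactly when no simple directed cycle has a negative total right-hand side.

If no such cycle contains both arcs, each total has at most one uncertain term, so there is no gap. If a cycle contains both, use the right-hand sides $x_1-\xi$ on $j$, $\xi$ on $k$, 0 on the rest of that cycle, and 2 elsewhere. Minimizing $x_1$ gives $Z_{RC}=2$ and $Z_{ARC}=0$. Deciding whether such a cycle exists is NP-complete (Fortune et al, 1980).

Models are usually written over index sets, such as products or customers, whose sizes are left open. We next determine how large these sets must be to reveal a chain.

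**Definition 4** An **indexed pattern** has disjoint finite index sets $\mathcal J_1,\dots,\mathcal J_E$ and finitely many families of constraints, adjustable variables and perturbations. The members of a family are indexed by a Cartesian product in which $\mathcal J_e$ occurs at most $\kappa_e$ times. Each of the relations $i\in S_r^\sigma$, $i\in T_q^\sigma$ and $q\in I_r$ depends only on the families of its two members and on which of their indices are equal. In particular, it does not depend on the sizes of the index sets.

The numerical data of an instance need not have any symmetry.

**Proposition 3** *For an indexed pattern, let $n_e=\max\{3\kappa_e,4\}$. If there is no conflicting chain when $|\mathcal J_e|=n_e$ for all $e$, then $Z_{ARC}=Z_{RC}$ for all instances of all sizes. Otherwise, for all sizes with $|\mathcal J_e|\ge n_e$ for every $e$, some instance has $Z_{AARC}<Z_{RC}$.*

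*Proof* Enlarging the index sets preserves conflicting chains, so the second statement follows from Proposition 2.

For the first, take the canonical barriers $\phi_q$ at the sizes $n_e$. Call a constraint or a symbol $r^\sigma$ of $\Delta_q$ an *object*. A permutation $\gamma$ of the elements within each index set maps $\Delta_q$ isomorphically onto $\Delta_{\gamma q}$. Hence, for every object $o$,
$$\phi_{\gamma q}(\gamma o)=\gamma\,\phi_q(o).\tag{5}$$

A label is a variable, the name of a constraint, or one of $+,-,\circ,*$, which have no indices. We claim that every index of $\phi_q(o)$ is an index of $q$ or of $o$. Suppose that an index $u\in\mathcal J_e$ of the label is not. Since $n_e\ge2\kappa_e+2$, there is another $u'\in\mathcal J_e$ that occurs in neither $q$ nor $o$. The transposition of $u$ and $u'$ fixes $q$ and $o$ but changes the label, contradicting (5). Arguments of this kind are standard for symmetric structures (Blass et al, 1999).

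Now let the index sets have arbitrary sizes. Given $q$ and an object $o$ of $\Delta_q$, choose an injection $\iota$ of their indices into the corresponding sets of sizes $n_e$, and define
$$\phi'_q(o)=\iota^{-1}\phi_{\iota q}(\iota o).$$
The right side is defined because of the claim. It does not depend on $\iota$, by (5), since any two choices differ by a permutation.

Each of (B1)–(B3) concerns $q$, at most one constraint and at most one variable. Together these have at most $3\kappa_e\le n_e$ indices in $\mathcal J_e$, so a single injection serves for all of them. The injection preserves the relations in Definition 4, and the condition holds for the images. It therefore holds for $\phi'_q$. Thus every $\Delta_q$ has a barrier, and Lemma 1 and Proposition 2 complete the proof. □

*Remark 3* For one index set and $\kappa\ge2$, the size $3\kappa$ cannot be reduced. Take one family of variables, one of perturbations and two of constraints, each with $\kappa$ indices. Call two members *apart* if their $2\kappa$ indices are distinct. A variable observes the perturbations apart from it. A constraint of the first family belongs to $S_r^-$ and $T_q^+$ for the $r$ and $q$ apart from it, and one of the second family belongs likewise to $S_r^+$ and $T_q^-$. A conflicting chain requires $q$, $i_0$ and $r_1$ to be pairwise apart, and three such members give a chain with $t=1$. So one exists exactly when the index set has at least $3\kappa$ elements.

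The following examples show the roles of long chains, of the joint treatment of perturbations, and of continuous variables. In each, the pattern is the smallest one that fits the data.

*Example 1* In (4), suppose that any one $z_s$ is required to be constant. Then $z_s\le-1$, so $z_1(\xi)\le-1$ for all $\xi$, and the optimal cost is again 2. All $t$ variables must adjust before anything is saved. For $t\ge2$, freeing a single variable therefore cannot reveal the gap.

*Example 2* Corollary 1 fails for the ARC. Let $I_1=\{1,2\}$ and $I_2=\{1\}$, and minimize $x$ subject to the four constraints
$$\pm(\xi^1+\xi^2)\le y_1,\qquad y_1\pm(y_2-1-\xi^2)\le x.$$
The two constraints that involve $\xi^1$ contain only $y_1$, with the same sign, so $\Delta_1$ has no conflicting chain. The rules $y_1=|\xi^1+\xi^2|$ and $y_2=1+\xi^1$ allow $x=2$. If $\xi^1$ is hidden, then $y_1\ge1+|\xi^2|$ and $y_2$ is constant, which forces $x\ge3$. A perturbation without a conflicting chain can thus be useful when another perturbation has one.

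*Example 3* Let $I_1=\{1,2\}$, $I_2=\{2\}$ and $I_3=\{1\}$. Minimize $x$ subject to $0\le y\le1$ and
$$\begin{aligned}&(i=1)\quad\xi^1+y_2-1\le y_1,&\qquad&(i=2)\quad-\xi^1-y_2\le y_1,\\&(i=3)\quad\xi^2+y_3-1\le x-y_1,&&(i=4)\quad-\xi^2-y_3\le x-y_1.\end{aligned}$$
In either diagram, a conflicting chain would have $y_1$ as both its first and its last variable. Then $t=1$, which the signs exclude. Hence $Z_{ARC}=Z_{RC}=1$, attained at $y=(\frac12,\frac12,\frac12)$. This does not follow from the case of full information, where $y=\left(0,\frac{1-\xi^1}2,\frac{1-\xi^2}2\right)$ allows $x=0$.

Now require $y$ to be binary. A constant solution needs $y_1=1$ and $x\ge2$. Instead, let $y_2=1$ exactly when $\xi^2>0$, and let $y_3=1$ exactly when $\xi^1\le0$. Let $y_1=1$ exactly when the two perturbations are both positive or both nonpositive. This is the familiar strategy for the two-player hat guessing puzzle. All four left-hand sides are at most 1. Those of constraints 1 and 2 are nonpositive when $y_1=0$, and those of constraints 3 and 4 are nonpositive when $y_1=1$. So $x=1$ is feasible, and the binary model has a gap without a conflicting chain.

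## 4 Applications

We illustrate the conditions in the three application areas considered by Haddad-Sisakht and Ryan (2018).

*Example 4 (Inventory model)* In their two-factory, two-period instance of the model of Ben-Tal et al (2004), let $y_{ft}$ be the production of factory $f$ in period $t$. The cost is $9y_{11}+8y_{21}+10y_{12}+9y_{22}$, and $Z_{RC}=213$. A dual certificate has multiplier 1 on the cost constraint and multipliers 1, 10 and 1 on
$$y_{11}+y_{21}\le20+3\xi^1,\qquad-\sum_{f,t}y_{ft}\le-20-3\xi^1-2\xi^2,\qquad y_{21}+y_{22}\le20.$$
The only disagreement about a worst case is between the first two constraints, over $\xi^1$. A chain between them must start with $y_{11}$ or $y_{21}$. By Proposition 1, if first-period production does not observe $\xi^1$, then $Z_{ARC}=213$ whatever the second period observes. The reported reduction to 207 thus depends on observing demand before the first production decision.

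*Example 5 (Project management)* Consider a variant of the model of Cohen et al (2007) in which the crashing amounts $x_{uv}$ are chosen in advance at certain costs, while the event times $y_v$ are adjustable. Each activity $(u,v)$ of an acyclic network gives a constraint
$$y_u-y_v+\ell_{uv}(\xi)-x_{uv}\le0,$$
and the last event must occur by a non-adjustable completion date. The durations $\ell_{uv}$ are affine in common factors, each of which may lengthen some activities and shorten others.

The two sides of $y_v$ contain the activities leaving and entering $v$, so a conflicting chain is a directed path of activities. By Proposition 2, a fixed timetable is optimal unless some directed path has first and last activities that respond in opposite directions to one factor, and every event between them observes that factor.

*Example 6 (Supply chain network)* Suppose that warehouse $h$ rents an adjustable capacity $u_h$ to cover its peak load:
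$$g_{ht}(x,y,\xi)\le u_h\qquad\text{for every period }t.$$
The loads have the linear form of (1) and do not contain the capacities. Each perturbation occurs in the loads of one warehouse only, where it may move demand between periods. The decisions in $g_{ht}$ do not observe the perturbations of warehouse $h$, but they may observe those of other warehouses. All remaining constraints, including the cost constraint, have certain coefficients and are otherwise arbitrary.

The uncertainty need not be constraint-wise or monotone, and the information need not be nested. Nevertheless, a conflicting chain would begin and end with the same $u_h$, which has the same sign in all loads of warehouse $h$. Hence $Z_{ARC}=Z_{RC}$ for all data.

For less transparent networks, Proposition 3 limits the work. If an indexed pattern uses plants, warehouses, retailers and transportation modes, each at most once per subscript, it suffices to run the matching test with four of each.

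## 5 Conclusion

For continuous linear programs with box uncertainty, a sign pattern permits an adjustability gap exactly when it contains a conflicting chain. The criterion is the same for affine and arbitrary rules, and it holds for all information sets. A matching computation returns either a chain, which yields an instance with a gap, or barriers that exclude a gap for all data. For unordered index sets, one small pattern settles the question for every larger size.

A chain shows that a saving occurs for some data, but it does not guarantee one for the data at hand. Proposition 3 also does not cover index sets of variable size whose order matters, such as time periods. Extending it to such sets, and finding the corresponding criterion for uncertainty sets that couple the perturbations, are subjects for further work.
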